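# Adaptive Sequence Submodularity with Independent States: Two Rounds for Graphs, PSPACE-Hardness for Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many interactive systems choose items one at a time and observe a random response to each, and their reward depends on both the responses and the order. Mitrovic et al. (2019) model this by a submodular function on the edges of a directed graph or hypergraph. Their guarantee deteriorates with the maximum in-degree and with a weak adaptive submodularity parameter $\gamma$. We ask how much of this difficulty is caused by adaptivity when the responses are independent. For graphs, very little is. On every graph, an $\alpha$-approximation for the deterministic problem yields a two-round policy within $O(\alpha\log n)$ of the best fully adaptive policy, with no dependence on $\gamma$. From this we obtain an $O(n^{1/4+\varepsilon})$-approximation, which matches the best ratio known for the special case of densest $k$-subgraph. For hyperedges of size three, three rounds are within a polylogarithmic factor of optimal. For hyperedges of size four, both the reduction and the bound on rounds break down. Policies with $2^{\Omega(\log^{1/4}n)}$ rounds can lose a factor of $2^{\Omega(\log^{1/4}n)}$, and approximating the optimum within such a factor is PSPACE-hard under quasi-polynomial reductions.

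## 1 Introduction

An interactive system faces two separate difficulties. It must find items that work well together, and it must react to feedback. The first is a search over sequences. The second is a search over decision trees, which may be exponentially large and which require waiting for a response after every step.

Take a recommender that shows a user $k$ films. Suggesting a sequel pays off only if the user has already seen and enjoyed the original. A fixed list is therefore a poor solution, because it has to commit to the sequels before learning anything. It is much less clear whether the recommender needs a long conversation. It might be enough to show one batch of films, collect the ratings, and then show a second batch.

Tschiatschek et al. (2017) described the value of a sequence by a submodular function of the directed edges that it induces, and Mitrovic et al. (2018) extended their results to general graphs and hypergraphs. Mitrovic et al. (2019) added random vertex states. For graphs, they gave a fully sequential greedy policy with guarantee $\gamma/(2d_{\rm in}+\gamma)$, where $d_{\rm in}$ is the maximum in-degree. They also showed that the problem contains densest $k$-subgraph (DkS), whose best known ratio is $n^{1/4+\varepsilon}$ (Bhaskara et al., 2010), and they left its approximability open.

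The distance between these bounds has two sources. First, $d_{\rm in}$ can be of order $n$. Second, $\gamma$ is small precisely when feedback brings good news. If a film is liked with probability $p$, a positive rating multiplies the expected value of its outgoing edges by $1/p$, and so $\gamma\le p$. This happens even with independent states and an objective that just counts edges.

We show that for independent states $\gamma$ can be removed, the ratio $n^{1/4+\varepsilon}$ can be reached, and two batches are enough. We also find the exact hyperedge size at which a bounded number of batches stops being enough.

**Other Related Work.** When all edges are self-loops, non-adaptive policies are within a constant factor of optimal (Asadpour and Nazerzadeh, 2016; Gupta et al., 2017; Bradac et al., 2019). For a maximum of $w$ linear functions the gap is $O(\log w)$ (Gupta et al., 2017). For general monotone norms it is $O(\log^2 n)$ (Li et al., 2025), which is nearly tight (Rubinstein and Singla, 2026). The bound of Li et al. can be used to show that good two-round policies exist for graphs, with a larger loss than ours, but it does not show how to find them. Our *plans* are close in spirit to the locally adaptive policies that Badanidiyuru et al. (2016) introduced for adaptive seeding. Esfandiari et al. (2021) study batching under adaptive submodularity, and Ghuge et al. (2026) study minimum-cost certification in a graph probing model. With correlated states and no adaptive submodularity, even set selection is hard to approximate within $n^{1-\varepsilon}$ (Golovin and Krause, 2011). PSPACE-hardness of approximation for stochastic problems goes back to Condon et al. (1997). There the order of play is fixed, whereas our policies choose it.

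**Our Contributions.** After defining the model in Section 2, we present the following results in Section 3.

- For graphs, we reduce the adaptive problem to the deterministic problem on the same graph, using two rounds and losing a logarithmic factor (Theorem 1). For a constant number of rounds, this loss is optimal up to $O(\log\log n)$.
- We use the reduction to give a polynomial-time $O(n^{1/4+\varepsilon})$-approximate policy (Theorem 2).
- For hypergraphs, we prove a threshold. Three rounds suffice for hyperedges of size three (Theorem 3). Size four requires superpolylogarithmically many rounds and is PSPACE-hard to approximate (Theorem 4).

## 2 Sequence Submodularity with Independent States

Let $V$ be a set of $n$ vertices. An **edge** is a non-empty tuple of distinct vertices, and the **rank** of $G=(V,E)$ is the largest length of an edge. A **graph** has rank at most two, and its edges of length one are self-loops. A sequence $\sigma$ of distinct vertices **induces** the set $E(\sigma)$ of edges that are subsequences of $\sigma$.

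A **realization** $\phi$ gives each vertex a state from a finite set $O$. The states are independent, and their distributions are given explicitly. The state $\phi(e)$ of an edge is the tuple of the states of its vertices. Let $\Omega$ be the set of all (edge, state) pairs of positive probability.

**Definition 1.** An instance consists of $G$, the state distributions, a budget $k\le n$, and a value oracle for a monotone submodular function $h:2^\Omega\to\mathbb R_{\ge0}$ with $h(\varnothing)=0$. The value of a sequence is
$$f(\sigma,\phi)=h\big(\{(e,\phi(e)):e\in E(\sigma)\}\big).$$

Any coarser notion of edge state, such as the state of the first vertex, can be absorbed into $h$. In particular, the counting and probabilistic coverage objectives of Mitrovic et al. (2019) have this form. Our assumptions and theirs are incomparable. They allow correlations and weaker submodularity, but they need a bound on $\gamma$. We need independence, but we allow any $\gamma$. When $|O|=1$ we call the problem **deterministic**.

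A **policy** $\pi$ builds a sequence of at most $k$ vertices and sees the state of each vertex after selecting it. We write $f_{\rm avg}(\pi)$ for its expected value and $\mathrm{OPT}$ for the maximum of $f_{\rm avg}$.

**Definition 2.** An **$R$-round policy** appends at most $R$ ordered batches, and it sees the states in a batch only after choosing the whole batch. The best expected value of such a policy is $\mathrm{OPT}_R$.

## 3 Two-Round Policy and Theoretical Results

Our policy for graphs mixes two strategies. The first ignores feedback and solves the deterministic problem for the expected objective. The second splits the vertices into *tails* and *heads* and follows a **plan**, which is a list of rules of the form "if tail $u$ is in state $o$, select head $v$". Each rule depends on a single observation. This restriction lets us compute a nearly optimal plan greedily, however dense the graph is.

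> **Algorithm 1: Two-Round Policy $\pi$**
>
> **Input:** an instance on a graph with $k\ge2$, and an algorithm $\mathcal A$ for the deterministic problem.
>
> 1. Build a submodular estimate $\tilde h$ of the expected objective (Lemma 5).
> 2. With probability $1/2$, return the sequence that $\mathcal A$ finds for $\tilde h$.
> 3. Otherwise, make each vertex a tail or a head by a fair coin, and compute a plan $F$ (Lemma 3).
> 4. **Round 1.** Select $\lfloor k/2\rfloor$ random tails of $F$ and observe them. Draw simulated states for the other tails of $F$.
> 5. **Round 2.** Apply $F$ to these states to get a set $T$ of heads (Lemma 2). Select $\lfloor k/2\rfloor$ random members of $T$.

If a set has fewer than $\lfloor k/2\rfloor$ members, we select all of it. For $k=1$, the best self-loop is optimal. Let $\rho=\max_{|\sigma|\le k}|E(\sigma)|/k$. This is at most the smaller of the maximum in-degree and the maximum out-degree, and it is $O(1)$ on planar graphs.

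**Theorem 1.** *Suppose that $\mathcal A$ is an $\alpha$-approximation, in expectation, for the deterministic problem on the graph $G$ with budget $k$. Algorithm 1 runs in polynomial time, apart from at most one call to $\mathcal A$, and*
$$f_{\rm avg}(\pi)\ \ge\ \frac{\mathrm{OPT}}{O\big(\min\{\alpha\log(2n/k),\ 1+\rho\}\big)}.$$

The main step is a structural statement (Lemma 4). Up to a logarithmic factor, every decision tree is matched by a fixed sequence or by a plan. The obstacle is that the optimal heads may depend on all observations at once, so there are about $n^k$ choices to compete with. We first remove the edges of large marginal value and charge them to a plan. We then run a multiplicative weights process on the heads and charge the remaining edges to a fixed sequence.

Next, we adapt the log-density method of Bhaskara et al. (2010) to submodular edge values and use the result as $\mathcal A$.

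**Theorem 2.** *For every fixed $\varepsilon>0$, there is a randomized polynomial-time two-round policy $\pi$ for graphs with $f_{\rm avg}(\pi)\ge \mathrm{OPT}/O(n^{1/4+\varepsilon})$.*

One might now expect $r$ rounds to suffice for rank $r$. This is true for $r=3$.

**Theorem 3.** *For every instance of rank three, $\mathrm{OPT}_3\ge \mathrm{OPT}/O(\log^4(n|O|))$.*

It is false for $r=4$.

**Theorem 4.** *There is a constant $c>0$ such that the following hold with $\beta(n)=2^{c(\log n)^{1/4}}$, for instances of rank four in which $|O|\le n$ and $h$ is an explicit coverage function.*

1. *For infinitely many $n$, some instance has $\mathrm{OPT}=1$ and $\mathrm{OPT}_R\le1/\beta(n)$ for all $R\le\beta(n)$.*
2. *Distinguishing $\mathrm{OPT}=1$ from $\mathrm{OPT}\le1/\beta(n)$ is PSPACE-hard under deterministic quasi-polynomial-time reductions.*

This result comes from the interplay of order and feedback. A hyperedge can demand that a commitment be made *before* a coin is seen, and two further vertices can check that the commitments and coins form one consistent transcript. A good policy must then act as the prover in a long interactive proof.

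For explicit objectives, the deterministic problem of any fixed rank can be solved with an NP oracle. On graphs, Theorem 1 turns this into an $O(\log n)$-approximate policy. No comparable reduction exists at rank four, unless PSPACE can be decided in randomized quasi-polynomial time with an NP oracle.

Theorems 1–3 are proved in Appendix B, and Theorem 4 is proved in Appendix C.

**Tightness of Theoretical Results.** An exponent below $1/4$ in Theorem 2 would improve the best known ratio for DkS. The numbers of rounds in Theorems 1 and 3 cannot be reduced, and the logarithm in Theorem 1 is nearly necessary. The proof is in Appendix D.

**Theorem 5.** *Even for additive $h$, there are graphs with $\mathrm{OPT}/\mathrm{OPT}_1=\Omega(n)$, instances of rank three with $\mathrm{OPT}/\mathrm{OPT}_2=\Omega(\sqrt n)$, and graphs with $\mathrm{OPT}/\mathrm{OPT}_R=\Omega\big(\log n/(R\log\log n)\big)$ for all $R\ge1$.*

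## 4 Conclusion

With independent states, adaptive sequence submodular maximization on a graph is as easy as its deterministic version up to a logarithmic factor, and it needs only one pause for feedback. A bounded number of rounds stays within a polylogarithmic factor of optimal exactly up to rank three. Our result for rank three proves only that a good three-round policy exists, and we do not know an efficient reduction in that case. It also remains open whether the gap at rank four is polynomial.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $g(A\mid B)$ | The marginal value $g(A\cup B)-g(B)$ |
| $\phi,\ \phi'$ | The realization and an independent copy of it |
| $W$ | The set of heads |
| $p(i)$ | The probability of outcome $i$ |
| $I,\ I'$ | The outcomes on a random path, and fresh independent outcomes |
| $\bar g(F),\ c(F)$ | The expected value and expected size of the realized part of $F$ |
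| $\mathrm{val}(I)$ | The best value obtainable from $I$ with $k$ heads |

## B Proofs

### B.1 Preliminaries

All set functions vanish on $\varnothing$. A function is **XOS** if it is a maximum of non-negative additive functions. Every monotone submodular $g$ is XOS. Indeed, the marginals $w_a$ along any ordering of a set $F$ satisfy $w(F)=g(F)$ and $w(F')\le g(F')$ for all $F'\subseteq F$. The following is immediate from the definition.

**Observation 1.** If $g$ is XOS and a random set $F'\subseteq F$ contains each element of $F$ with probability at least $p$, then $\mathbb E\,g(F')\ge p\,g(F)$.

The next lemma is the decoupling argument of Bradac et al. (2019).

**Lemma 1.** *Let $g$ be monotone submodular. Suppose that for each $t$, the random sets $A_t$ and $A'_t$ have the same distribution conditioned on a history that determines all $A_s,A'_s$ with $s<t$. Then $\mathbb E\,g(\bigcup_tA_t)\le2\,\mathbb E\,g(\bigcup_tA'_t)$.*

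*Proof.* Let $C_t=\bigcup_{s\le t}(A_s\cup A'_s)$. Then $g(\bigcup_tA_t)\le\sum_t[g(A_t\mid C_{t-1})+g(A'_t\mid C_{t-1})]$. The two terms in the bracket have the same expectation. The second is at most $g(A'_t\mid\bigcup_{s<t}A'_s)$, which telescopes. ∎

### B.2 Plans and Blocks

We work in an abstract setting that serves both graphs and rank three. There is a finite set of **probes**. Each probe has its own finite set of **outcomes**, and outcome $i$ has probability $p(i)>0$. There is a set $W$ of heads, with $|W|\le n+1$ and $k\le n+1$. Finally, $g$ is a monotone submodular function on (outcome, head) pairs.

Let $I'$ consist of one independent outcome of every probe. For a set $F$ of pairs and a set $I$ of outcomes, define
$$\bar g(F)=\mathbb E\,g\big(F\cap(I'\times W)\big),\qquad c(F)=\sum_{(i,v)\in F}p(i),\qquad \mathrm{val}(I)=\max_{T\subseteq W,\,|T|\le k}g(I\times T).$$
The function $\bar g$ is monotone submodular.

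A **plan** is a set $F$ that involves at most $k$ probes, has at most $k$ pairs per outcome, and has cost $c(F)\le2k$. A **block** is the set of all pairs between the outcomes of at most $k$ probes and at most $k$ heads.

**Lemma 2.** *Given a plan $F$ and the outcomes of its probes, we can efficiently choose a random set $T$ of at most $k$ heads with $\mathbb E\,g(F\cap(I'\times T))\ge\bar g(F)/10$.*

*Proof.* Go through the probes in a fixed order and collect their realized pairs. Stop after the first probe that brings the total above $4k$. The collected set $A$ has at most $5k$ pairs. By Markov's inequality, we stop with probability at most $1/2$. The probes after the stop are independent of the past, so their realized pairs have conditional expected value at most $\bar g(F)$. Hence $\bar g(F)\le\mathbb E\,g(A)+\bar g(F)/2$. Let $T$ be the heads of $\min\{k,|A|\}$ random pairs of $A$, and apply Observation 1. ∎

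**Lemma 3.** *For any monotone submodular function $\tilde g$ on pairs, a plan of value at least $\frac1{14}\max_{F\text{ a plan}}\tilde g(F)$ can be computed in polynomial time.*

*Proof.* Let $F^*$ be an optimal plan. Every singleton is a plan, so by trying logarithmically many values we may assume that we know $\lambda$ with $\tilde g(F^*)/14\le\lambda k\le\tilde g(F^*)/7$.

Start with $F=\varnothing$ and process the probes one at a time. For a probe $u$, build a set $F_u$ as follows. Among the pairs $(i,v)$ such that $i$ is an outcome of $u$ with fewer than $k$ pairs in $F_u$, add one that maximizes $\tilde g((i,v)\mid F\cup F_u)/p(i)$. Repeat while this ratio exceeds $\lambda$. Let $\delta_u=\tilde g(F_u\mid F)$, and add $F_u$ to $F$ if $\delta_u\ge\lambda$. Halt as soon as $F$ involves $k$ probes or $c(F)\ge k$.

Since $c(F_u)\le k$, the result is a plan. If the halting condition is met, then $\tilde g(F)\ge\lambda k$ and we are done.

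Otherwise every probe was processed. Let $F_u^*$ be the part of $F^*$ belonging to $u$, and consider the moment when $F_u$ is complete. If an outcome $i$ has fewer than $k$ pairs in $F_u$, each of its pairs has marginal at most $\lambda p(i)$. If it has $k$, each of its pairs has marginal at most each of the $k$ gains recorded for $i$. For the final $F$, submodularity therefore gives $\tilde g(F_u^*\mid F)\le2\delta_u+\lambda c(F_u^*)$.

The values $\delta_u$ of the accepted probes sum to $\tilde g(F)$, and the other values are below $\lambda$. Summing over the at most $k$ probes of $F^*$, we get $\tilde g(F^*)\le3\tilde g(F)+4\lambda k$. Thus $\tilde g(F)\ge\tilde g(F^*)/7$. ∎

A **probing tree** is a rooted tree of depth at most $k$. Its internal nodes are the probes, and the arcs leaving a node are its outcomes. A random walk from the root visits probes $u_1,u_2,\dots$ and sees outcomes $I=\{i_1,i_2,\dots\}$. The walk is independent of $I'$.

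**Lemma 4.** *Suppose that $\bar g(F)\le Z$ for every plan $F$ whose probes lie on one root-to-leaf path.*

1. *If $F^*\subseteq I\times W$ is a random set with at most $k$ heads and at most $\rho k$ pairs, then $\mathbb E\,g(F^*)\le(8+4\rho)Z$.*
2. *If the same bound holds for every block whose probes lie on one path, then*
$$\mathbb E\,\mathrm{val}(I)\le\Big(16+4\log_2\frac{2(n+1)}k\Big)Z.$$

*Proof.* We may assume $Z>0$. Set $\lambda=4Z/k$.

*Large marginals.* Let $B_0=\varnothing$. For each outcome $i$ of $u_t$, build $\Gamma_t(i)\subseteq\{i\}\times W$ greedily. That is, repeatedly add the pair of largest marginal with respect to $B_{t-1}$ and the pairs already added, as long as this marginal exceeds $\lambda$ and fewer than $k$ pairs have been added. Put $B_t=B_{t-1}\cup\Gamma_t(i_t)$, and let $B$ be the final set. Then $\lambda|B|\le g(B)$.

Let $F$ be the union of the sets $\Gamma_t(i)$ over all $t$ and all outcomes $i$ of $u_t$. Then $\mathbb E\,c(F)=\mathbb E|B|$. Each probe contributes at most $k$ to $c(F)$, so $F$ splits into at most $1+c(F)/k$ plans. Let $i'_t$ be the outcome of $u_t$ in $I'$. Lemma 1, applied to $\Gamma_t(i_t)$ and $\Gamma_t(i'_t)$, gives
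$$\mathbb E\,g(B)\le2\,\mathbb E\,\bar g(F)\le2Z\Big(1+\frac{\mathbb E\,g(B)}{\lambda k}\Big)=2Z+\tfrac12\mathbb E\,g(B).$$
Hence $\mathbb E\,g(B)\le4Z$.

Call step $t$ *full* if $|\Gamma_t(i_t)|=k$. At a full step, the greedy rule gives $g(\{i_t\}\times T\mid B)\le g(B_t)-g(B_{t-1})$ whenever $|T|\le k$. So all full steps together add at most $g(B)$ on top of $B$. At any other step, $g((i_t,v)\mid B_t)\le\lambda$ for all $v$. Therefore $g(F^*)\le2g(B)+\lambda\rho k$, which proves part 1.

*Small marginals.* We use multiplicative updates with random thresholds, a device from online covering (Alon et al., 2006). Draw independent uniform thresholds $\theta_v\in[0,1]$, and set $z_0(v)=k/(n+1)$. Define
$$Q_t=\{v:\theta_v\le z_t(v)\},\qquad C_t=\bigcup_{s\le t}\{i_s\}\times Q_{s-1}.$$
Let $C_t^{-v}$ be $C_t$ without the pairs whose head is $v$. If step $t$ is full or $z_{t-1}(v)\ge1$, put $\ell_t(v)=0$. Otherwise put
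$$\ell_t(v)=\mathbb E_\theta\ g\Big((i_t,v)\ \Big|\ B_t\cup C_t^{-v}\cup(\{i_1,\dots,i_{t-1}\}\times\{v\})\Big).\tag{1}$$
Then set $z_t(v)=z_{t-1}(v)(1+\ell_t(v)/\lambda)$. The weights $z_t$ depend on $i_1,\dots,i_t$ but not on the thresholds. Let $C$ and $Q$ be the final sets.

Since $0\le\ell_t(v)\le\lambda$, no weight exceeds $2$. Using $1+x\ge2^x$ on $[0,1]$, we get $\sum_t\ell_t(v)\le\lambda L$ for every $v$, where $L=\log_2(2(n+1)/k)$.

Fix the walk and a set $T$ attaining $\mathrm{val}(I)$. Add the pairs of $I\times T$ to $B\cup C$ in order of time. The full steps contribute at most $g(B)$. A pair $(i_t,v)$ with $z_{t-1}(v)\ge1$ already lies in $C$. Any other pair contributes at most $\ell_t(v)$ in expectation over $\theta$. Thus
$$\mathrm{val}(I)\le2g(B)+\mathbb E_\theta\,g(C)+k\lambda L.\tag{2}$$

It remains to bound $g(C)$. By submodularity,
$$g(C_t)-g(C_{t-1})\ge\sum_{v\in Q_{t-1}}g\big((i_t,v)\mid C_t\setminus\{(i_t,v)\}\big).$$
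Each summand is at least the marginal inside (1), and that marginal does not depend on $\theta_v$. Consequently,
$$\mathbb E_\theta[g(C_t)-g(C_{t-1})]\ge\sum_vz_{t-1}(v)\ell_t(v)=\lambda\sum_v\big(z_t(v)-z_{t-1}(v)\big).$$
Summing over $t$ gives $\mathbb E|Q|\le k+\mathbb E\,g(C)/\lambda$.

Given $\theta$, the set $Q_{t-1}$ is determined before $i_t$ is drawn. So Lemma 1 applies to $\{i_t\}\times Q_{t-1}$ and $\{i'_t\}\times Q_{t-1}$. The pairs between the visited probes and $Q$ split into at most $1+|Q|/k$ blocks. Hence
$$\mathbb E\,g(C)\le2Z\big(1+\mathbb E|Q|/k\big)\le4Z+\tfrac12\mathbb E\,g(C).$$
Thus $\mathbb E\,g(C)\le8Z$, and taking expectations in (2) proves part 2. ∎

**Corollary 1.** *Let $S$ be the set of probes visited by the walk, and let $I'(S)$ be their outcomes in $I'$. Then $\mathbb E\,\mathrm{val}(I)\le O(\log 2n)\cdot\mathbb E\,\mathrm{val}(I'(S))$.*

*Proof.* For a probe $u$, let $\nu(u)$ be the expectation of $\mathrm{val}$ on fresh outcomes of $u$ and its ancestors. This is non-decreasing along every path. Outcomes of probes with $\nu(u)=0$ have no value. Give every other probe the level $\lceil\log_2\nu(u)\rceil$.

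Each connected component of the probes of level $a$ is a probing tree. By Lemma 2, it satisfies the hypotheses of Lemma 4 with $Z=10\cdot2^a$. So, conditioned on the walk entering the component, the outcomes seen in it have expected $\mathrm{val}$ at most $O(\log 2n)2^a$. The function $\mathrm{val}$ is subadditive. Finally, the sum of $2^a$ over the levels visited is at most four times the value of $\nu$ at the last probe. ∎

### B.3 Proof of Theorem 1

Let $\Omega(\phi)\subseteq\Omega$ be the set of pairs realized by $\phi$, and let $\bar h(F)=\mathbb E\,h(F\cap\Omega(\phi))$. Rare states may carry most of the value, so we estimate $\bar h$ by importance sampling, in the manner of Karp et al. (1989).

**Lemma 5.** *In randomized polynomial time we can construct an oracle for a monotone submodular function $\tilde h$ such that, with probability at least $1/2$, we have $\bar h(F)/2\le\tilde h(F)\le2\bar h(F)$ for all $F\subseteq\Omega$.*

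*Proof.* Let $p_a$ be the probability that $a\in\Omega$ is realized. Choose $a$ uniformly, and sample $\phi$ conditioned on $a$ being realized. The ratio of the true probability of $\phi$ to its sampling probability is $\omega(\phi)=|\Omega|/\sum_{a\in\Omega(\phi)}p_a^{-1}$. This is at most $|\Omega|p_a$ for every $a\in\Omega(\phi)$.

So $\omega(\phi)h(F\cap\Omega(\phi))$ has mean $\bar h(F)$, and it is at most $|\Omega|\sum_{a\in F}p_ah(\{a\})\le|\Omega|^2\bar h(F)$. Let $\tilde h$ be the average of $O(|\Omega|^3)$ independent copies of this function of $F$. A Chernoff bound and a union bound over all $F$ finish the proof. ∎

*Proof of Theorem 1.* Let $U$ be the random set of tails. Let $W$ consist of the heads and one dummy vertex $*$, which has a single state and is appended to every sequence for free. We regard the self-loop of a tail $u$ as the edge $(u,*)$.

The probes are the tails, with outcomes $(u,o)$. For a set $F$ of pairs, define
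$$g(F)=\mathbb E_{\phi'}\,h\big(\{((u,v),(o,\phi'(v))):((u,o),v)\in F,\ (u,v)\text{ is an edge}\}\big).$$
Then $\bar g(F)$ equals $\bar h$ evaluated on the corresponding edges, with tail state $o$ and all head states. So $\tilde h$ provides an estimate $\tilde g$ of $\bar g$, and Algorithm 1 applies Lemma 3 to it.

Let $P$ be the largest value of $\bar g$ on a plan. It depends on the partition. Steps 4 and 5 keep each edge with probability at least $1/9$, because $\lfloor k/2\rfloor\ge k/3$. By Observation 1 and Lemmas 2, 3 and 5, steps 3–5 therefore earn $\Omega(\mathbb EP)$.

Step 2 runs $\mathcal A$ on the function that maps a set of edges to the value of $\tilde h$ on those edges in all their states. It earns $\Omega(\mathrm{OPT}_1/\alpha)$. Hence
$$f_{\rm avg}(\pi)=\Omega\big(\mathbb EP+\mathrm{OPT}_1/\alpha\big).\tag{3}$$

Now run an optimal deterministic policy, and let $\sigma$ be its sequence. Each induced edge goes from $U$ to $W$ with probability at least $1/4$, so these edges have expected value at least $\mathrm{OPT}/4$. Let $A_t$ consist of those that end at $\sigma_t$, with their states. Let $A'_t$ be the same set with $\phi(\sigma_t)$ replaced by $\phi'(\sigma_t)$. The vertex $\sigma_t$ is chosen before its state is seen, so Lemma 1 gives
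$$\mathrm{OPT}\le8\,\mathbb E\,g(F^*),\quad\text{where }F^*=\{((u,\phi(u)),v):(u,v)\in E(\sigma),\ u\in U,\ v\in W\}.$$
The set $F^*$ has at most $\rho k$ pairs. It has at most $k$ heads, counting $*$, because it is empty unless $\sigma$ contains a tail.

Fix the partition and the values of $\phi$ on $W$. The choices of tails made by the policy then form a probing tree, and $g$ extends to its arcs through their labels $(u,o)$. Plans on a path have value at most $P$. Blocks have value at most $9\,\mathrm{OPT}_1$, as we see by selecting $\lfloor k/2\rfloor$ random tails of the block followed by $\lfloor k/2\rfloor$ random heads. Lemma 4 now gives
$$\mathrm{OPT}\le O(1+\rho)\,\mathbb EP\qquad\text{and}\qquad\mathrm{OPT}\le O(\log(2n/k))\,(\mathbb EP+\mathrm{OPT}_1).$$
Together with (3), this proves the theorem. ∎

### B.4 Proof of Theorem 2

By Theorem 1, after rescaling $\varepsilon$, it suffices to give an $O(n^{1/4+\varepsilon})$-approximation for the deterministic problem. We may assume that $k\ge2$ and that $n$ is large in terms of $\varepsilon$. The two search moves below are the hair and backbone steps of Bhaskara et al. (2010). We add a pruning procedure that supplies suitable neighborhoods for a submodular objective.

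Let the pair $(u,v)\in V\times V$ stand for all edges with vertex set $\{u,v\}$. This turns $h$ into a monotone submodular function $g$ on $V\times V$, in which $(u,v)$ and $(v,u)$ are interchangeable. Let $Y^*$ maximize $g(Y\times Y)$ subject to $|Y|\le k$, and let $g^*$ be the maximum. Call $Y$ **$\tau$-dense** if $0<|Y|\le2k$ and $g(Y\times Y)\ge\tau|Y|$.

**Lemma 6.** *If $g^*\ge n^{1/4+\varepsilon}\tau k>0$, then a $\tau$-dense set can be found with high probability in time $n^{O(1/\varepsilon)}$.*

We first derive the theorem. Guess $\tau$ with $g^*/4\le n^{1/4+\varepsilon}\tau k\le g^*/2$. Repeatedly find a dense set $Y$ and replace $g$ by $g(\cdot\mid Y\times Y)$. Stop when the sizes of these sets sum to at least $k$, or when no set is found. Lemma 6 applies as long as the value collected is below $g^*/2$. So the union has at most $3k$ vertices and value at least $\tau k$. By Observation 1, $k$ random vertices of the union in random order retain a constant fraction of this value. Since $g^*$ bounds the value of every feasible sequence, the theorem follows.

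*Proof of Lemma 6.* Order the unordered pairs in $Y^*$, discard those with marginal below $g^*/(2k^2)$, and group the other marginals by powers of two. This gives a power of two $w$ and a symmetric set $H_0\subseteq Y^*\times Y^*$ such that
$$g(F)\ge w|F|\ \text{ for all }F\subseteq H_0,\qquad w|H_0|=\Omega(g^*/\log n).$$
The largest singleton value determines $w$ up to a polynomial factor. We guess $w$ and scale so that $w=1$. All values of $g$ are then at most $\mathrm{poly}(n)$.

The algorithm tests all sets of size at most two, as well as the sets described below. Suppose that no tested set is dense. Then $\tau>1/2$. We will derive a contradiction, provided that the sampling steps succeed, which they do with high probability.

*Greedy test.* Given $S$ with $|S|\le k$, run the greedy algorithm on $T\mapsto g(S\times T)$ for $k$ steps, and test $S\cup T$ after every step. By the guarantee of Nemhauser et al. (1978), the failure of these tests implies
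$$g(S\times T)\le2\tau(|S|+|T|)\quad\text{for all }T\text{ with }|T|\le k.\tag{4}$$

*Pruning.* Given $X$ with $|X|\ge k$, we construct $\mathcal N_X\subseteq X\times V$ with two properties, where $C\ge2$ is an absolute constant.

- (a) For every $v$, the set $\mathcal N_X(v)=\{u:(u,v)\in\mathcal N_X\}$ has size at most $C\tau|X|/k$.
- (b) At most $C\tau k$ pairs of $H_0\cap(X\times V)$ lie outside $\mathcal N_X$.

The expectations in this construction can be estimated by sampling to within an additive $1/100$. Since $\tau>1/2$, such errors affect only $C$, so we argue with exact values.

Let $S$ consist of $k$ independent uniform samples $u_1,\dots,u_k$ from $X$. Start with $T=\varnothing$. While $|T|<k$ and some $v$ has $\mathbb E\,g(S\times\{v\}\mid S\times T)\ge3\tau$, add $v$ to $T$. Then test $S\cup T$ for polynomially many samples $S$, and run the greedy test on $T$.

If $\mathbb E\,g(S\times T)\ge3\tau k$, then $S\cup T$ is dense with probability at least $1/\mathrm{poly}(n)$, and we would find a dense set. So $\mathbb E\,g(S\times T)<3\tau k$. It follows that $|T|<k$, and that $\mathbb E\,g(S\times\{v\}\mid S\times T)<3\tau$ for every $v$. Define
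$$\kappa(u,v)=\mathbb E\,g\big((u,v)\mid((S\cup\{u\})\times T)\cup(S\times\{v\})\big),\qquad\mathcal N_X=\{(u,v)\in X\times V:\kappa(u,v)\ge\tfrac12\}.$$

By exchangeability and submodularity, for each $j\le k$ the average of $\kappa(u,v)$ over $u\in X$ is at most
$$\mathbb E\,g\big((u_j,v)\mid(S\times T)\cup(\{u_1,\dots,u_{j-1}\}\times\{v\})\big).$$
These $k$ quantities sum to less than $3\tau$, which proves (a). If $F$ is the set of pairs counted in (b), then (4) gives
$$|F|\le g(F)\le\mathbb E\,g(S\times T)+g(Y^*\times T)+\sum_{v\in Y^*}\mathbb E\,g(S\times\{v\}\mid S\times T)+\sum_{(u,v)\in F}\kappa(u,v)\le10\tau k+\frac{|F|}2.$$
This proves (b).

*The search.* Let $\mathcal N$ consist of the pairs that lie in $\mathcal N_V$ in both orientations. Its maximum degree is at most $\Delta=C\tau n/k$, and by (b) it contains at least half of $H_0$. Repeatedly deleting vertices of low degree from $H_0\cap\mathcal N$ leaves a non-empty symmetric set $H$, on a vertex set $Y_H$, with minimum degree at least
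$$D=|H_0|/(4k)=\Omega(\tau n^{1/4+\varepsilon}/\log n).$$

Start from all singletons and explore the following tree of sets to depth $\lfloor2/\varepsilon\rfloor+1$.

- If $|X|\ge k$, the children of $X$ are the sets $\mathcal N_X(v)$ for $v\in V$.
- If $|X|<k$, run the greedy test on $X$. The children of $X$ are the sets $X_b$, for $1\le b\le k$, of vertices with at least $b$ neighbors in $X$ under $\mathcal N$.

Write $k=n^\vartheta$, so that $k^{1-\vartheta}=(n/k)^\vartheta\le n^{1/4}$. Let $\Psi(X)=|X\cap Y_H|/|X|^\vartheta$. This potential is at most $n$, and it equals $1$ on singletons of $Y_H$. We claim that if $\Psi(X)\ge1$, then some child $X'$ has $\Psi(X')\ge n^{\varepsilon/2}\Psi(X)$. This gives the contradiction.

Put $a=|X\cap Y_H|$. Since $a\ge|X|^\vartheta$ and $n^{1/4}\ge k^{1-\vartheta}$,
$$aD=\Omega\big(\min\{|X|,k\}\,\tau n^\varepsilon/\log n\big).\tag{5}$$

Suppose that $|X|\ge k$. At least $aD$ pairs of $H$ start in $X$. By (b) and (5), at least $aD/2$ of them lie in $\mathcal N_X$, and so at least $aD/(2k)$ of these end at one vertex $v\in Y_H$. By (a),
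$$\Psi(\mathcal N_X(v))\ge\Psi(X)\cdot\frac{D}{2C\tau k^{1-\vartheta}}.$$

Suppose that $|X|<k$. Group the vertices of $Y_H$ dyadically by their number of $H$-neighbors in $X$. We obtain $b$ and $T\subseteq Y_H$ such that each member of $T$ has at least $b$ such neighbors, and $b|T|=\Omega(aD/\log n)$. By (5), $b|T|\ge4\tau|X|$. By (4), $b|T|\le g(X\times T)\le2\tau(|X|+|T|)$. Hence $b\le4\tau$. Since $T\subseteq X_b$ and $|X_b|\le\Delta|X|/b$,
$$\Psi(X_b)\ge\Psi(X)\cdot\Omega\Big(\frac D{b^{1-\vartheta}\Delta^\vartheta\log n}\Big)\ge\Psi(X)\cdot\Omega\Big(\frac D{\tau(n/k)^\vartheta\log n}\Big).$$

In both cases the factor is $\Omega(n^\varepsilon/\log^2n)$, which proves the claim. ∎

### B.5 Proof of Theorem 3

We use the following special case of the theorem of Li et al. (2025) on monotone norms. Suppose that $m$ elements are active independently, that the probed sequence must lie in a prefix-closed family, and that the reward is an XOS function of the probed active elements. Then the best non-adaptive policy is within $O(\log^2m)$ of the best adaptive policy.

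**Lemma 7.** *Let $\Xi$ be an XOS function on (vertex, state) pairs. Let $J$ be the set of observations of a randomized adaptive policy that selects at most $k$ vertices. Then some fixed set $S$ of at most $k$ vertices satisfies*
$$\mathbb E\,\Xi(J)\le O(\log^3(n|O|))\cdot\mathbb E\,\Xi(\{(u,\phi(u)):u\in S\}).$$

*Proof.* Give each vertex $u$ an independent Poisson number $N_u$, with mean one, of independent samples of its state. Call $(u,o)$ active if $o$ is among these samples. These events are independent. Allow a set of elements to be probed if it involves at most $k$ vertices.

We simulate the given policy. When it selects $u$, probe all elements $(u,o)$, and generate the samples conditioned on the results. Report the first sample, or a private sample if $N_u=0$. The reported states have the correct distribution and are independent of the events $N_u>0$. By Observation 1, the simulation earns at least $(1-1/e)\mathbb E\,\Xi(J)$.

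By the cited theorem, the active elements of some fixed set $S$ earn an $\Omega(1/\log^2(n|O|))$ fraction of this. Split the samples by their index and use subadditivity. The expected value of the active elements is then at most $\mathbb E[\max_uN_u]=O(\log n)$ times the expected value of one sample per vertex of $S$. ∎

*Proof of Theorem 3.* We may assume $k\ge3$. Color the vertices independently and uniformly with $1,2,3$. Pad the short edges to length three with dummy vertices $*_2,*_3$ of colors $2,3$. These have one state each and are appended to every sequence for free. Keep an edge if its $j$th vertex has color $j$ for all $j$.

Run an optimal deterministic policy, and fix a coloring for which the kept edges earn at least $\mathrm{OPT}/27$. As in Appendix B.3, Lemma 1 lets us evaluate these edges with $\phi'$ in place of $\phi$ on color $3$, at a loss of a factor of $2$.

For a set $J$ of (vertex, state) pairs of color $1$, let $\Xi(J)$ be the best expected value of the following procedure. Choose at most $k+1$ vertices of color $2$, and observe fresh states for them. Then choose at most $k+1$ vertices of color $3$, which also receive fresh states. Collect the kept edges that run from $J$ through these two sets. Each fixed procedure gives a monotone submodular function of $J$, so $\Xi$ is XOS.

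Fix $\phi$ on colors $1$ and $3$. The policy's selections of color $2$ form a probing tree of depth at most $k+1$, and we take the vertices of color $3$ as heads. Suppose that an arc $i$ reveals state $o$ of a vertex $v$. Let the pair $(i,w)$ stand for all kept edges $(u,v,w)$ such that $u$ was selected before this arc, in the states $(\phi(u),o,\phi'(w))$. Averaging $h$ over $\phi'$ defines a monotone submodular function $g$ on these pairs.

Apply Corollary 1 with $k+1$ in place of $k$, and average over the fixed states. This gives
$$\mathrm{OPT}/54\le\mathbb E\,\mathrm{val}(I)\le O(\log n)\,\mathbb E\,\mathrm{val}(I'(S))\le O(\log n)\,\mathbb E\,\Xi(J),$$
where $J$ is the set of all observations of color $1$ in the run. The last inequality holds because $I'$ is independent of the run. Given the run, choosing $S$ and then the best heads is therefore one of the procedures that define $\Xi(J)$.

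Now view the states of colors $2$ and $3$ as internal randomness of the policy. Lemma 7 replaces $J$ by the observations of a fixed set. We obtain a three-round policy with at most $k+1$ vertices per round and value $\mathrm{OPT}/O(\log^4(n|O|))$. To meet the budget, select only $\lfloor k/3\rfloor$ random vertices of each batch, and simulate the states of the others. By Observation 1, this loses a constant factor. ∎

## C Proof of Theorem 4

Let $N$ be large, let $q\in[N^{10},2N^{10}]$ be prime, and let $\mathbb F=\mathbb F_q$. A **transcript** is a tuple $y=(m_1,x_1,\dots,m_N,x_N)$ of messages $m_t\in\{0,1\}^{N^4}$ and coins $x_t\in\mathbb F$. A circuit of size $\mathrm{poly}(N)$ declares some transcripts **valid**. We view a message as a polynomial over $\mathbb F$ with $0/1$ coefficients. For $j=(t,s)\in[N]\times\mathbb F$, we write $y_j=(m_t(s),x_t)$.

### C.1 A Decoding Verifier

We need a two-prover verifier that decodes $y_j$, in the sense of Moshkovitz and Raz (2010) and Dinur and Harsha (2013). The construction is standard, and we include it to fix the parameters. It uses the zero test of Ben-Sasson and Sudan (2008) and the following theorem.

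**Low-degree test** (Arora and Sudan, 2003; in this form, Harsha et al., 2024, Theorem 1.5). There is a constant $c_0>0$ with the following property. Let $\delta/2>(D/q)^{c_0}$. Assign a polynomial of degree at most $D$ to each line in $\mathbb F^M$. If $B:\mathbb F^M\to\mathbb F$ agrees with this assignment at a random point of a random line with probability at least $\delta$, then $B$ agrees with some polynomial of total degree at most $D$ on at least a $\delta/2$ fraction of $\mathbb F^M$.

Fix $c_1=\min\{c_0,1/12\}$, and let $\Lambda=N^{c_1}$ and $\delta=\Lambda^{-3}$.

**Lemma 8.** *There is a verifier that picks a uniform $j$, asks each of two provers one question, and then either rejects or outputs an element of $\mathbb F^2$. Its randomness is uniform over a set of size $2^{O(\log^2N)}$. Each question is uniform over its own set, and answers have $O(\log^4N)$ bits. Moreover:*

1. *For each valid $y$, some strategies make the verifier always output $y_j$.*
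2. *For any strategies, there is a set $\mathcal Y$ of at most $8/\delta$ valid transcripts such that the verifier outputs a value outside $\{y_j:y\in\mathcal Y\}$ with probability at most $2\delta$.*

*Proof.* Take a 3-CNF formula of size $\mathrm{poly}(N)$ whose satisfying assignments consist of a valid $y$, the bits of all the $y_j$, and auxiliary bits. Index its variables by $\{0,1\}^\mu$, where $\mu=\Theta(\log N)$. Write $w=(v_1,v_2,v_3,b_1,b_2,b_3)\in\mathbb F^{3\mu+3}$. Let $\chi(w)$ be the multilinear extension of the indicator that "variable $v_i$ equals $b_i$ for some $i$" is a clause.

If $A$ is the multilinear extension of a satisfying assignment, then the left side of
$$\chi(w)\prod_{i=1}^3\big(A(v_i)-b_i\big)=\sum_{l=1}^{3\mu+3}A_l(w)\,w_l(w_l-1)\tag{6}$$
vanishes on the Boolean cube. So (6) holds for some polynomials $A_l$ of degree $O(\mu)$. Interpolate these into one polynomial $P$, with $P(0,w)=A(v_1)$ and $P(l,w)=A_l(w)$. It has $M=3\mu+4$ variables and degree at most $D=O(\mu)$.

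Conversely, any $P$ of degree at most $D$ defines $A(v)=P(0,v,0,\dots,0)$ and $A_l=P(l,\cdot)$. The *basic test* checks (6) at a random $w$. If this check passes, it reads the bits of $y_j$, taking the bit of variable $v$ to be $\mathbf 1[A(v)=1]$. It queries $P$ at $d=O(\log N)$ points $z_1,\dots,z_d$ determined by $(j,w)$. If (6) is an identity, these bits satisfy the formula, and $P$ determines a valid transcript. Otherwise, the test passes with probability $O(D/q)$.

The first prover receives $j$, $w$ and a uniformly random parametrized line $\ell(\zeta)$ with nonzero direction. Let $\Gamma(\eta,\zeta)$ be the interpolation of degree at most $d$ in $\eta$ with $\Gamma(0,\zeta)=\ell(\zeta)$ and $\Gamma(i,\zeta)=z_i$ for $1\le i\le d$. The answer is a polynomial $\hat P(\eta,\zeta)$ of degree at most $dD$ in $\eta$ and at most $D$ in $\zeta$. It has $O(\log^4N)$ bits.

The second prover receives $\Gamma(\eta,\zeta)$, for random $\eta\notin\{1,\dots,d\}$ and random $\zeta$, and answers with a field element. The verifier checks that this answer equals $\hat P(\eta,\zeta)$. It then runs the basic test on the values $\hat P(i,0)$. The strategies $P\circ\Gamma$ and $P$ prove part 1.

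For part 2, let $B$ be the strategy of the second prover. Let $\mathcal P$ be the set of polynomials of degree at most $D$ that agree with $B$ on at least a $\delta/4$ fraction of the points. Two distinct polynomials agree on at most a $D/q$ fraction, so inclusion–exclusion gives $|\mathcal P|\le8/\delta$. Call a point *explained* if $B$ agrees there with a member of $\mathcal P$.

Replace $B$ by independent random values at the explained points. There are only $\exp(\mathrm{poly}(N))$ polynomials of degree at most $D$, while $q^M=N^{\Theta(\log N)}$. By a Chernoff bound and a union bound, some resulting table agrees with every such polynomial on less than a $\delta/2$ fraction of the points.

For fixed $(j,w,\eta)$, the map $\zeta\mapsto\Gamma(\eta,\zeta)$ is a uniformly random line. The polynomials $\hat P(\eta,\cdot)$ therefore form a randomized assignment to lines. By the low-degree test applied to the modified table, the two provers agree at an unexplained point with probability at most $\delta$.

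The probability that some $P\in\mathcal P$ has $P\circ\Gamma\ne\hat P$, while the two agree at $(\eta,\zeta)$, is $O(|\mathcal P|dD/q)$. The probability that some $P\in\mathcal P$ violating (6) passes the basic test is $O(|\mathcal P|D/q)$. Together these are below $\delta$. Outside the three events, any output is read from a member of $\mathcal P$ that satisfies (6). Let $\mathcal Y$ be the set of transcripts of these members. ∎

### C.2 From Transcripts to Sequences

**Lemma 9.** *In time $2^{O(\log^4N)}$ we can construct an instance of rank four with a coverage function $h\le1$. It has $N$ coin vertices, with uniform states $X_1,\dots,X_N\in\mathbb F$, and all its other vertices are deterministic. It has the following properties.*

1. *If a prover who sends each $m_t$ before seeing $x_t$ can always produce a valid transcript, then $\mathrm{OPT}=1$.*
2. *Every feasible sequence defines lists $\mathcal L_t$ of at most $N$ messages. The list $\mathcal L_t$ depends only on the vertices preceding coin $t$, and it is empty if that coin is absent. Call step $t$ of a transcript **honest** if $m_t\in\mathcal L_t$ and $x_t=X_t$. If no valid transcript has more than $\sqrt N$ honest steps, then the sequence has value $O(1/\Lambda)$.*

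*Proof.* There are three families of questions. Two are the questions to the provers of Lemma 8. The third consists of the *commitment* questions $j=(t,s)$, whose answers lie in $\mathbb F$. Let $K$ be the product of the sizes of the three families. Give each family $K$ *slots*, divided equally among its questions. Create a vertex for every slot and every possible answer to its question. Add the coin vertices, and set $k=3K+N\le4K$.

A *test* consists of the randomness of the verifier, which includes $j=(t,s)$, together with one slot for each of the three resulting questions. In a uniformly random test, each of the three slots is uniform in its family. The edges are all tuples
$$(\text{commitment vertex},\ \text{coin vertex},\ \text{first-prover vertex},\ \text{second-prover vertex}).$$
An edge covers a test if it uses coin $t$ and the slots of the test, and the verifier, given the two provers' answers, outputs $(a,X_t)$, where $a$ is the answer of the commitment vertex. Let $h$ be the fraction of tests covered.

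For part 1, take $t=1,\dots,N$ in turn. Select the answer $m_t(s)$ in every slot of every question $(t,s)$, and then select coin $t$. At the end, fill the slots of the provers using part 1 of Lemma 8. Every test is covered.

For part 2, let $\psi_t(s,a)$ be the fraction of slots of $(t,s)$ in which, before coin $t$, the answer $a$ has been selected and at most $\Lambda$ answers have been selected in total. Put $\psi_t=0$ if coin $t$ is absent. Then $\sum_a\psi_t(s,a)\le\Lambda$. Define
$$\mathcal L_t=\{m:\mathbb E_s\,\psi_t(s,m(s))\ge N^{-1/2}\}.$$
Any $N$ distinct messages take distinct values at all but an $N^6/q$ fraction of the points $s$. If they all lay in $\mathcal L_t$, summing over them would give $\sqrt N\le\Lambda+N^7/q$, which is false. So $|\mathcal L_t|<N$.

Call a slot *overloaded* if the whole sequence contains more than $\Lambda$ of its vertices. There are at most $4K/\Lambda$ such slots, so at most a $4/\Lambda$ fraction of the tests use one.

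Define random strategies for the provers as follows. For each question, choose a random slot and then a random selected answer in that slot, or an arbitrary answer if there is none. Consider a covered test with no overloaded slot. Conditioned on its two prover slots being chosen, the answers of a covering edge are chosen with probability at least $\Lambda^{-2}$. Averaging over the commitment slot shows that the value of the sequence is at most
$$\frac4\Lambda+\Lambda^2\,\mathbb E\Big[\sum_a\mathbf 1[\text{the verifier outputs }(a,X_t)]\ \psi_t(s,a)\Big].$$

For fixed strategies, Lemma 8 bounds this expectation by
$$2\delta+\sum_{y\in\mathcal Y}\mathbb E_{t,s}\big[\mathbf 1[x_t=X_t]\,\psi_t(s,m_t(s))\big].$$
For each $y$, the honest steps contribute at most $N^{-1/2}$ by assumption. The other steps contribute at most $N^{-1/2}$ by the definition of $\mathcal L_t$. The value is therefore at most $4/\Lambda+\Lambda^2\big(2\delta+16/(\delta\sqrt N)\big)\le22/\Lambda$. ∎

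The instance has $n=2^{O(\log^4N)}$ vertices, so both $\Lambda$ and $\sqrt N$ are $2^{\Omega(\log^{1/4}n)}$.

### C.3 Many Rounds Are Necessary

Call a transcript valid if each $m_t$ encodes $(x_1,\dots,x_{t-1})$. By Lemma 9, $\mathrm{OPT}=1$.

Consider a policy with $R\le\sqrt N$ rounds. Call a pair $t'<t$ *bad* if both coins are selected, coin $t$ is selected in a round no later than that of coin $t'$, and some message in $\mathcal L_t$ has $X_{t'}$ as its $t'$th entry. In this situation $\mathcal L_t$ is fixed before $X_{t'}$ is revealed. So each pair is bad with probability at most $N/q$.

If no pair is bad, then the coins of the honest steps of any valid transcript lie in distinct rounds, so there are at most $R$ honest steps. Hence $\mathrm{OPT}_R\le22/\Lambda+N^3/q=O(1/\Lambda)$. This proves part 1 of Theorem 4. ∎

### C.4 PSPACE-Hardness

A policy can falsify a coin and lose only the reward for that step. We therefore need an interactive proof that stays sound when the prover controls all but $\sqrt N$ of its $N$ coins. We obtain one by never discarding a claim.

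The arithmetization of Shamir (1992) and Shen (1992) turns a quantified Boolean formula into multivariate polynomials $P_0,\dots,P_L$ over any field, with the following properties.

- The number $L$ and the total degrees are polynomial in the size of the formula.
- $P_0$ can be evaluated in polynomial time.
- $P_i(z)$ can be computed in polynomial time from $z$ and the values of $P_{i-1}$ at two efficiently computable points, which we call the *children* of $z$.
- $P_L$ is the constant $1$ if the formula is true, and the constant $0$ otherwise.

Choose $N$, polynomial in the size of the formula, so that $L$ and all the degrees are at most $\sqrt N$. A *claim of level $i$* is an assertion $P_i(z)=a$. Initially the only claim is $P_L(0)=1$. At step $t$, the following is done simultaneously for every level $i\ge1$ that has a claim.

1. Let $\Gamma_i$ be the curve that interpolates, in a fixed order, the children of the points of all current claims of level $i$. Its degree is below $2N$.
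2. The prover sends a univariate polynomial $g_i$ of degree at most $2N^{3/2}$, which is meant to be $P_{i-1}\circ\Gamma_i$.
3. Every claim of level $i$ is checked against the values that $g_i$ assigns to its children.
4. After the coin $x_t$ is drawn, the claim $P_{i-1}(\Gamma_i(x_t))=g_i(x_t)$ is added.

The message $m_t$ records the new polynomials together with all earlier polynomials and coins. This takes $O(N^3\log N)\le N^4$ bits. A transcript is valid if these records are consistent, all checks pass, and all final claims of level $0$ are true. If the formula is true, the truthful prover always produces a valid transcript, and so $\mathrm{OPT}=1$.

Suppose that the formula is false. A well-formed message for step $t$ determines the curves $\Gamma_i$ and the polynomials $g_i$ of that step. Call $x\in\mathbb F$ *misleading* for the message if, for some $i$, the polynomials $g_i$ and $P_{i-1}\circ\Gamma_i$ differ but agree at $x$. A message has at most $2N^2$ misleading values. For any policy, $\mathcal L_t$ is fixed before $X_t$ is seen. So, except with probability $2N^4/q$, no $X_t$ is misleading for any message in $\mathcal L_t$.

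Assume that this event holds, and take any valid transcript. Track the lowest level that contains a false claim. It starts at $L$. It never increases, since claims are kept, and it never reaches $0$, since the transcript is valid.

Suppose that this level is $i$ just before an honest step. The check of the false claim passes, so $g_i\ne P_{i-1}\circ\Gamma_i$. The coin is not misleading, so the new claim of level $i-1$ is false. Thus every honest step lowers the level, and there are fewer than $L\le\sqrt N$ honest steps.

By Lemma 9, $\mathrm{OPT}\le22/\Lambda+2N^4/q=O(1/\Lambda)$. The reduction takes time $2^{O(\log^4N)}$, which proves part 2 of Theorem 4. ∎

## D Proof of Theorem 5

All three instances use a complete $b$-ary tree of depth $L$, in which the state of each internal node points to a uniformly random child.

For the first two claims, take $L=1$ or $L=2$, and let $k=L+1$. The edges are the root-to-leaf paths. An edge is worth $1$ if each of its internal nodes points to the next node, and $0$ otherwise. Following the pointers gives $\mathrm{OPT}=1$. An $L$-round policy that selects a whole path must place two consecutive nodes in one batch. The first time it does so, it guesses the pointer with probability $1/b$. Hence $\mathrm{OPT}_L\le1/b$, while $n=\Theta(b^L)$.

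The third claim adapts the tree example of Gupta et al. (2017). Let $k=2L$ and $b=k^2L$, and replace each leaf by $L$ copies. Join each internal node $u$ to every leaf copy below it. This edge is worth $1$ if $u$ points toward that leaf, and $0$ otherwise. Following the pointers and then selecting all copies of the final leaf gives $\mathrm{OPT}\ge L^2$.

Now consider an $R$-round policy. With probability at least $1-k^2/b=1-1/L$, no selected internal node points toward an internal descendant selected in the same round. In that event, each leaf copy has at most $R$ valuable edges from selected nodes. In any event, it has at most $L$. So $\mathrm{OPT}_R\le k(R+1)$, and $\mathrm{OPT}/\mathrm{OPT}_R\ge L/(2R+2)$. Since $n\le(L+1)b^L$, we have $L=\Omega(\log n/\log\log n)$. ∎
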